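\documentclass{amsart}
\usepackage{amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Zd}{Z^R_{\mathrm{diff}}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title[Optimal Weights for Graph-based Two-Sample Tests]{Optimal Weights and the Power Envelope for Graph-based Two-Sample Tests of Scale in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai and Chu protect graph-based two-sample tests against hubs by giving an edge the weight $1/\max(d_i,d_j)$, and they ask which weights are optimal on $k$-minimum spanning trees and $k$-nearest neighbor graphs. We answer this question for high-dimensional scale alternatives. We first find the power envelope of all tests that see only the labelled graph. For $N$ Gaussian observations in any dimension $d\ge N^{0.102}$, the graph carries information of order $N^{2\alpha}(\log N)^{1-\alpha}$, where $\alpha=\sqrt6-2$, while the data carry information of order $N$. The envelope is attained by counting the labels of the nodes of degree greater than $k$. We then show that no nonnegative edge weights have efficiency above $1/(1+\alpha)$, and that the weights $1/\{\max(d_i,d_j)-k+1\}$ attain this bound. The weights of Bai and Chu therefore achieve the best possible detection rate for every fixed $k$, and are optimal exactly when $k=1$. The same weights are optimal for non-Gaussian coordinates in the limit $d\to\infty$, where $\alpha$ is a function of the kurtosis.
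\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from distributions $F_X$ and $F_Y$ on $\mathbb R^d$. We wish to test $H_0:F_X=F_Y$ when both $d$ and $N=n_1+n_2$ are large. A graph-based test joins nearby points of the pooled sample and examines the sample labels along the edges. The idea is due to Friedman and Rafsky \cite{FR}. The statistics of \cite{CF,CC} added a component, the difference of the two within-sample edge counts, that responds to a change of scale.

In high dimension the usual graphs have hubs. Newman, Rinott and Tversky \cite{NRT} showed that the variance of the nearest neighbor in-degree diverges when $d\to\infty$ and then $N\to\infty$, and the phenomenon is documented in \cite{RNI}. Hubs inflate the variance of the difference component. Zhu and Chen \cite{ZC} respond by building a different graph. Bai and Chu \cite{BC} keep the graph and reduce the weight of edges at nodes of high degree. They choose their weights on empirical grounds and leave the optimal choice open, naming the $k$-minimum spanning tree ($k$-MST) and the $k$-nearest neighbor graph ($k$-NNG) as the first cases to settle.

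Existing power theory concerns particular statistics. Bhattacharya \cite{B19,B20} obtained efficiencies and detection thresholds in fixed dimension. The closest result we know is that of Chen \cite{C26}, who found the local power of the unweighted generalized edge-count test on the directed $1$-NNG for Gaussian samples with $d$ a small multiple of $\log N$. These results do not say how much of the power lost to hubs can be recovered from the same graph. That requires a bound over all tests, and such a bound is the basis of this paper.

Section \ref{s:frame} sets up the problem. Section \ref{s:env} gives the power envelope, and Section \ref{s:wts} the optimal weights. Section \ref{s:perf} evaluates the weights of \cite{BC}, and Section \ref{s:disc} discusses the scope of the results. All proofs are in the appendices.

\section{Graph-based Testing Framework}\label{s:frame}

\subsection{Background}
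Index the pooled observations in uniformly random order, and put $g_i=1$ if observation $i$ belongs to sample $X$ and $g_i=0$ otherwise. Let $p=n_1/N$ and $q=1-p$. Throughout, $k$ is fixed and $p$ converges to a limit in $(0,1)$.

The $k$-MST is the union of $k$ successive minimum spanning forests, each built from the edges not yet used. Let $\cG$ consist of the $k$-MST together with the ordered list of the $k$ nearest neighbors of every node. A \emph{graph-based test} is any test, possibly randomized, that depends only on $(\cG,g)$.

Let $G$ be either the $k$-MST or the undirected $k$-NNG, and let $d_i$ be the degree of node $i$ in $G$. In both graphs $d_i\ge k$. We call $i$ a \emph{leaf} if $d_i=k$, and write
\[
H=\{i:d_i>k\}.
\]

For weights $w_{ij}$ on the edges of $G$, the weighted within-sample counts are $R_1^w=\sum w_{ij}g_ig_j$ and $R_2^w=\sum w_{ij}(1-g_i)(1-g_j)$. As in \cite{BC}, let $\Zd$ and $Z_w^R$ be the statistics
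\[
R_1^w-R_2^w\quad\text{and}\quad(1-p')R_1^w+p'R_2^w,\qquad p'=\frac{n_1-1}{N-2},
\]
standardized under the permutation distribution. The robust test statistics are $S_R=(\Zd)^2+(Z_w^R)^2$ and $M_R=\max(Z_w^R,|\Zd|)$. Define the \emph{load} of node $i$ by $s_i=\sum_jw_{ij}$, and let $\bar s$ be the mean load. Then
\begin{equation}\label{e:load}
R_1^w-R_2^w=\sum_is_ig_i-\sum_{(i,j)\in G}w_{ij}.
\end{equation}

\subsection{High-dimensional scale alternatives}
For a kurtosis $\kappa>1$, put
\[
\rho=\sqrt{\frac{\kappa-1}{\kappa+3}},\qquad \tau=\frac2{\sqrt{\kappa+3}},\qquad
\alpha=\frac{\tau}{1+\tau},\qquad x_0=\frac{1-\tau}{\rho}.
\]
Then $\rho^2+\tau^2=1$ and $x_0^2=1-2\alpha$. Our results hold in each of two models.

\smallskip\noindent\textbf{Model I.} Here $F_X=\mathcal N(\mu,\sigma^2I_d)$ and $F_Y=\mathcal N(\mu,e^{2\eta}\sigma^2I_d)$, distances are Euclidean, and $\delta=\eta\sqrt{2d}$. Thus $\kappa=3$ and $\alpha=\sqrt6-2$. We assume only that
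\begin{equation}\label{e:dim}
d\ge N^{5-2\sqrt6}(\log N)^3,\qquad 5-2\sqrt6=0.1010\ldots
\end{equation}

\smallskip\noindent\textbf{Model II.} Here $1<\kappa<33$, and the graphs are built from the dissimilarities
\begin{equation}\label{e:D}
D_{ij}=-\rho(A_i+A_j)-\tau B_{ij}.
\end{equation}
Given the labels, the $A_i$ and the $B_{ij}=B_{ji}$ are independent normal variables of unit variance. The $B_{ij}$ have mean zero. The mean of $A_i$ is $q\delta$ if $g_i=1$ and $-p\delta$ if $g_i=0$.

\smallskip
Model II is the limit $d\to\infty$ for data with independent coordinates; the null version of this limit goes back to \cite{NRT}. Let $X$ have i.i.d.\ coordinates $\xi_l$ with mean $0$, variance $1$ and fourth moment $\kappa$. Let $Y$ have independent coordinates distributed as $\sigma_l\xi_l$, where the $\sigma_l$ are bounded,
\[
\sum_l(\sigma_l^2-1)^2=o(d),\qquad \sum_l(\sigma_l^2-1)\big/\sqrt{(\kappa-1)d}\to\delta .
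\]
This allows both dense and sparse changes of variance. For fixed $N$, the Lindeberg theorem shows that the squared distances, centered at $2d$ and divided by $\sqrt{(\kappa+3)d}$, converge jointly to \eqref{e:D} plus a common constant. The limit has no ties and $(\cG,g)$ takes finitely many values, so its law converges in total variation. Results for Model II therefore hold for such data whenever $d$ grows sufficiently fast with $N$.

In both models $\alpha\in(1/4,1/2)$. We write $P_\delta$ for the law of $(\cG,g)$.

\subsection{Our contribution}
Theorem \ref{t:lan} identifies the limit of the experiment in which only $(\cG,g)$ is observed, with the exact information. Theorem \ref{t:wts} expresses the efficiency of a weighting as a correlation that can be read off the graph, and maximizes it over all nonnegative weights. These need not be functions of the degrees.

At the alternatives that matter here, the laws of the full data are asymptotically singular. We therefore cannot obtain the likelihood ratio of the graph by conditioning a locally normal likelihood ratio, as in \cite{LY} and, for random geometric graphs, \cite{MW}. Instead we bound the mutual information between the labels and the graph one node at a time, and exhibit a statistic that meets the bound. The standard identity for relative entropy under exponential tilting then forces this statistic to be asymptotically sufficient.

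\section{Power envelope of graph-based tests}\label{s:env}

Let $\Phi$ be the standard normal distribution function and $\bP=1-\Phi$. Define $u$ by $N\bP(u)=1$, so that $u\sim\sqrt{2\log N}$, and set
\[
a=x_0u,\qquad c_k=\frac{\Gamma(k+1/\tau)}{\Gamma(k)},\qquad K=\Gamma(1-\alpha)\,c_k^\alpha\,N\bP(a),\qquad I_N=a^2K .
\]
Mills' ratio gives
\begin{equation}\label{e:IN}
I_N\sim2x_0\Gamma(1-\alpha)\Big(\frac{c_k}{4\pi}\Big)^{\alpha}N^{2\alpha}(\log N)^{1-\alpha}.
\end{equation}
We will see that $|H|\sim K$. Consider the statistic
\[
Z_H=\frac{\sum_{i\in H}(g_i-p)}{\sqrt{pq|H|}} .
\]
The count in its numerator is hypergeometric under the permutation distribution, so exact $p$-values require no resampling.

\begin{theorem}\label{t:lan}
In Model I or II, suppose that $\delta\sqrt{pqI_N}\to h\in\mathbb R$. Then $Z_H$ converges in distribution to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(h,1)$ under $P_\delta$, and
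\[
\frac{dP_\delta}{dP_0}=\exp\big(hZ_H-h^2/2\big)+o_{P_0}(1).
\]
If $h\ge0$, every graph-based test of asymptotic level $\beta$ has limiting power at most $\Phi(h-z_\beta)$, where $\bP(z_\beta)=\beta$. The test that rejects when $Z_H>z_\beta$ attains this bound.
\end{theorem}

The proof is in Appendix \ref{a:lan}. A comparison of the squared norms detects $\delta$ of order $N^{-1/2}$. By Theorem \ref{t:lan}, every graph-based test is powerless when $\delta=o\{N^{-\alpha}(\log N)^{-(1-\alpha)/2}\}$. For Gaussian data $\alpha=0.449\ldots$, so a polynomial part of the loss is irreversible once the graph has been built.

The reason is that the neighbors chosen by a point say almost nothing about its distance from the center. This distance shows only when other points choose it. That begins to happen about $a$ standard deviations inside the typical radius, and almost all of the $K$ chosen points lie at this depth. Each of them contributes information $a^2$, whatever its degree. Hubs are too few to matter.

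\section{Optimal weights}\label{s:wts}

Let $r_N(w)$ be the sample correlation between the loads $(s_i)$ and the indicators $(\mathbf 1\{i\in H\})$. Let $M$ be a random variable with the Sibuya distribution
\[
\pi_m=P(M=m)=\frac{\alpha\,\Gamma(m-\alpha)}{\Gamma(1-\alpha)\,m!}\quad(m\ge1),\qquad Ez^M=1-(1-z)^\alpha .
\]

\begin{theorem}\label{t:wts}
Assume the setting of Theorem \ref{t:lan}.

\textup{(a)} Let the weights be any function of $\cG$ such that, in $P_0$-probability,
\[
\max_i(s_i-\bar s)^2\Big/\sum_i(s_i-\bar s)^2\to0\qquad\text{and}\qquad r_N(w)\to r .
\]
Then $\Zd\xrightarrow{\mathcal D}\mathcal N(rh,1)$ under $P_\delta$. We call $r^2$ the \emph{efficiency} of the weights.

\textup{(b)} The supremum of $r_N(w)^2$ over all nonnegative weights with nonconstant loads converges in $P_0$-probability to $1/(1+\alpha)$. For equal weights, $r_N(w)\to0$.

\textup{(c)} Let $w_{ij}=W(d_i,d_j)$, where $W$ is a fixed symmetric function with $0\le W(x,y)\le C/\max(x,y)$, and suppose that $\omega(m)=W(k,k+m)$, $m\ge1$, is not identically zero. Then the efficiency is
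\[
e(W)=\frac{\{E[M\omega(M)]\}^2}{E[M(M+1)\omega(M)^2]} .
\]
Under $P_\delta$, the statistics $Z_w^R$ and $\Zd$ are asymptotically independent, with limits $\mathcal N(0,1)$ and $\mathcal N(h\sqrt{e(W)},1)$. Finally, $e(W)=1/(1+\alpha)$ if and only if $\omega(m)$ is proportional to $1/(m+1)$.
\end{theorem}

The proof is in Appendix \ref{a:wts}. The first condition in (a) is Noether's condition, which justifies normal critical values for $\Zd$. The efficiency is the fraction of the information in the graph that $\Zd$ uses. Part (c) gives the limiting power of both robust tests; for example, $S_R$ converges to a $\chi^2_2$ variable with noncentrality $e(W)h^2$.

\subsection{Proposed weights}
By (b) and (c), the function
\begin{equation}\label{e:Wstar}
W^*(d_i,d_j)=\frac1{\max(d_i,d_j)-k+1}
\end{equation}
is optimal among all nonnegative weights. It satisfies $W^*\le k/\max(d_i,d_j)$, so (c) applies. It does not depend on the dimension, the kurtosis or the sample proportions.

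Edge weights cannot reach the envelope, because each edge loads both of its endpoints. A node of $H$ with $m$ attached leaves carries signal, while the leaves add only noise. The best compromise retains the fraction $m/(m+1)$ of that node's information.

\section{Performance Analysis}\label{s:perf}

\begin{corollary}\label{c:BC}
The weights $1/\max(d_i,d_j)$ of \cite{BC} have efficiency
\[
e_k=\frac{\prod_{j=1}^kj/(j+\alpha)}{2-1/k-(k-1)\{\psi(k+1+\alpha)-\psi(k)\}}>0,
\]
where $\psi$ is the digamma function. They are optimal among nonnegative weights if and only if $k=1$, and $e_k\to0$ as $k\to\infty$.
\end{corollary}

The proof is in Appendix \ref{a:cor}. For every fixed $k$, the tests of \cite{BC} thus have nontrivial power at the smallest order of $\delta$ at which any graph-based test does. Table \ref{tab} gives the constants for their default choice $k=5$. The log-normal row uses the null distribution of their Simulation I.

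\begin{table}[ht]
\caption{Asymptotic efficiencies relative to the power envelope, computed from Theorem \ref{t:wts} and Corollary \ref{c:BC} with $k=5$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Coordinates&$\kappa$&$\alpha$&Equal&$1/\max(d_i,d_j)$&$W^*$&$Z_H$\\
\midrule
Uniform&1.8&0.477&0&0.58&0.68&1\\
Normal&3&0.449&0&0.59&0.69&1\\
$t_5$&9&0.366&0&0.63&0.73&1\\
$\exp\mathcal N(1,0.6)$&30.1&0.258&0&0.71&0.79&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{s:disc}
Against high-dimensional scale alternatives, the $k$-MST and the $k$-NNG carry the same information, and all of it lies in the labels of the nodes that are not leaves. Within the framework of weighted edge counts, \eqref{e:Wstar} is the best choice. Replacing $\Zd$ by $Z_H$ recovers the remaining information.

We make no optimality claim for location alternatives, for which $Z_w^R$ is the relevant component and different weights may be better. We also do not treat growing $k$, dimensions below \eqref{e:dim}, or kurtosis $\kappa\ge33$, and we give no explicit rate for $d$ in the passage to Model II. The results are asymptotic. Since $K/N$ tends to zero slowly, Table \ref{tab} should not be read as a finite-sample comparison.

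\begin{thebibliography}{99}
\bibitem{BC} Y. Bai and L. Chu, A robust framework for graph-based two-sample tests using weights, arXiv:2307.12325.
\bibitem{B19} B. B. Bhattacharya, A general asymptotic framework for distribution-free graph-based two-sample tests, \emph{J. R. Stat. Soc. B} 81 (2019).
\bibitem{B20} B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, \emph{Ann. Statist.} 48 (2020).
\bibitem{C26} H. Chen, Dimension changes the scale-signal channel in nearest-neighbor two-sample testing, arXiv:2610.41271.
\bibitem{CF} H. Chen and J. H. Friedman, A new graph-based two-sample test for multivariate and object data, \emph{J. Amer. Statist. Assoc.} 112 (2017).
\bibitem{CC} L. Chu and H. Chen, Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data, \emph{Ann. Statist.} 47 (2019).
\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences, \emph{Ann. Probab.} 8 (1980).
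\bibitem{FR} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, \emph{Ann. Statist.} 7 (1979).
\bibitem{Ha} J. H\'ajek, Some extensions of the Wald--Wolfowitz--Noether theorem, \emph{Ann. Math. Statist.} 32 (1961).
\bibitem{Ka} S. Karlin, Central limit theorems for certain infinite urn schemes, \emph{J. Math. Mech.} 17 (1967).
\bibitem{LY} L. Le Cam and G. L. Yang, On the preservation of local asymptotic normality under information loss, \emph{Ann. Statist.} 16 (1988).
\bibitem{MW} C. Mao and T. L. H. Wee, Optimal detection of geometry in random graphs and kernel matrices at critical thresholds, arXiv:2610.15272.
\bibitem{NRT} C. M. Newman, Y. Rinott and A. Tversky, Nearest neighbors and Voronoi regions in certain point processes, \emph{Adv. Appl. Probab.} 15 (1983).
\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.
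\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, \emph{J. Mach. Learn. Res.} 11 (2010).
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{ZC} Y. Zhu and H. Chen, Mitigating dimensionality effects with robust graph constructions for testing, arXiv:2307.15205.
\end{thebibliography}

\appendix

\section{Structure of the graph under the null}\label{a:graph}

In this appendix $\delta=0$. Put $L=\log N$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. Constants $C$ may change from line to line.

In Model I, take the pooled observations $X_1,\dots,X_N$ to be $\mathcal N(0,I_d)$, and set
\[
A_i=(d-|X_i|^2)/\sqrt{2d},\qquad B_{ij}=\langle X_i,X_j\rangle/\sqrt d .
\]
Then $|X_i-X_j|^2=2d+\sqrt{6d}\,D_{ij}$, with $D_{ij}$ as in \eqref{e:D}. In both models, therefore, node $i$ ranks the other nodes in decreasing order of
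\[
T_{ij}=\rho A_j+\tau B_{ij}.
\]
Write $i\to j$ if $j$ is among the $k$ nearest neighbors of $i$, and let $m_j=\#\{i:i\to j\}$.

The \emph{data} of a set $V$ of nodes are $(X_i)_{i\in V}$ in Model I and $(A_i,B_{ij})_{i,j\in V}$ in Model II. They are \emph{regular} if $|A_i|,|B_{ij}|\le L$ for all distinct $i,j\in V$. Given the data of $V$, the vectors $(A_l,(B_{il})_{i\in V})$, $l\notin V$, are i.i.d.

\subsection{Gaussian approximation}

\begin{lemma}\label{l:couple}
Let $|V|$ be bounded. There is $\epsilon=O(N^{-c})$, $c>0$, with the following property. Given regular data of $V$, the vector $(A_l,(B_{il})_{i\in V})$ can be coupled to within $\epsilon$ of a standard normal vector, outside an event of uniformly negligible probability. The same holds unconditionally for the array $(A_i,B_{ij})_{i,j\in V,\,i<j}$.
\end{lemma}

\begin{proof}
Only Model I needs proof. The Gram matrix $\Sigma$ of $(X_i/\sqrt d)_{i\in V}$ is $I+O(L/\sqrt d)$. Projecting $X_l$ onto the span of these vectors gives $(B_{il})_{i\in V}=\Sigma^{1/2}\zeta$ and $|X_l|^2=|\zeta|^2+\chi$, where $\zeta$ is standard normal and $\chi\sim\chi^2_{d-|V|}$ is independent of $\zeta$. By Cram\'er's theorem \cite[Ch.~VIII]{Pe}, both tails of the standardized $\chi$ are normal up to a factor $1+O(L^3/\sqrt d)$ at levels up to $L$. Use the quantile coupling for $\chi$. When all the normal variables are at most $L/2$ in absolute value, the errors are $O(L^3/\sqrt d)$. The unconditional statement follows by adding one node at a time.
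\end{proof}

In particular, the data of all $N$ nodes are regular outside a negligible event. A shift of $O(\epsilon)$ changes a normal tail probability at a level $O(L)$ by a factor $1+o(1)$. When only boundedly many nodes are involved, we therefore compute below as if the $A$'s and $B$'s were independent standard normal variables.

We use the bounds, valid for $x,y\ge0$,
\begin{equation}\label{e:mills}
\bP(x+y)\le e^{-xy}\bP(x),\qquad\bP(x-y)\le e^{(x+1)y}\bP(x),
\end{equation}
and the relation $\bP(cu+y/u)\sim e^{-cy}\bP(cu)$ for fixed $c>0$ and bounded $y$. If $0\le v\le1$ and $t=N\bP(u-v)$, then \eqref{e:mills} gives $t\ge e^{(u-1)v}$. Hence, for fixed $c>0$,
\begin{equation}\label{e:poly}
\bP(x-cv)\le t^C\,\bP(x)\qquad(0\le x\le2u).
\end{equation}

Put $t_{ij}=N\bP(T_{ij})$. Given regular data of a bounded set $V\ni i,j$, the number of $l\notin V$ with $T_{il}>T_{ij}$ is binomial with mean $(1+o(1))t_{ij}+o(1)$. The edge $i\to j$ requires this number to be less than $k$, so
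\begin{equation}\label{e:edge}
P(i\to j\mid\text{data of }V)\le Ce^{-t_{ij}/2}.
\end{equation}
If $T_{ij}<u-1$, then $t_{ij}\ge e^{u-1}\gg L$. Thus, outside a negligible event,
\begin{equation}\label{e:floor}
i\to j\quad\text{implies}\quad T_{ij}\ge u-1 .
\end{equation}

\subsection{Exceptional nodes}
The first $r$ forests of the $k$-MST contain the $r$ shortest edges at each node. This follows by induction, since the shortest unused edge at a node belongs to the next forest. So the $k$-MST contains the $k$-NNG; call its other edges \emph{extra}. Call $\{i,j\}$ a \emph{mutual pair} if $i\to j$ and $j\to i$. The $k$-MST has at most $k(N-1)$ edges, and the $k$-NNG has $kN$ minus the number of mutual pairs. Hence there are no more extra edges than mutual pairs.

Let $\cA=\{i:|A_i-a|\le1\}$. Let $\cE$ be the set of nodes $i$, called \emph{exceptional}, for which at least one of the following holds.
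\begin{enumerate}
\item[(E1)] $m_i\ge1$ and $i\notin\cA$.
\item[(E2)] $i$ belongs to a mutual pair or an extra edge.
\item[(E3)] $i$ has an out-neighbor in $\cA$, and either $i\in\cA$ or $i$ has a second out-neighbor in $\cA$.
\end{enumerate}
If $i\notin\cE$, then $d_i=k+m_i$ for both choices of $G$.

\begin{lemma}\label{l:rare}
For $0\le y_0\le u$,
\[
NP(m_1\ge1,\ |A_1-a|>y_0/u)\le CKe^{-x_0y_0}.
\]
Moreover $E|\cE|\le CKe^{-x_0u}$, which is $o(KL^{-c})$ for every $c$.
\end{lemma}

\begin{proof}
The event $A_1>a+y_0/u$ is handled by \eqref{e:mills}. For the other side, note that $t=t_{21}$ is uniform on $(0,N)$, and that $A_1$ given $T_{21}$ is $\mathcal N(\rho T_{21},\tau^2)$. Since $\rho u-a=\tau a$,
\begin{equation}\label{e:cond}
P\Big(A_1\le a-\frac{y_0}u\,\Big|\,T_{21}=u-v\Big)=\bP\Big(a+\frac{y_0}{\tau u}-\frac{\rho v}\tau\Big).
\end{equation}
For $v\le1$, this is at most $(1+t)^Ce^{-x_0y_0}\bP(a)$ by \eqref{e:mills} and \eqref{e:poly}. Using \eqref{e:edge} and \eqref{e:floor}, and summing over the possible in-neighbors of node $1$, we obtain
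\[
P(m_1\ge1,\ A_1\le a-y_0/u)\le Ce^{-x_0y_0}\bP(a)\int_0^\infty(1+t)^Ce^{-t/3}\,dt .
\]
This proves the first claim. Taking $y_0=u$ bounds the expected number of nodes of type (E1).

A mutual pair requires $T_{12}+T_{21}\ge2u-2$, and this sum has variance $2+2\tau^2$. The expected number of nodes of type (E2) is therefore at most $N^{2\tau^2/(1+\tau^2)+o(1)}$. As $\tau<1$, the exponent is less than $2\tau/(1+\tau)=2\alpha$, while $K=N^{2\alpha+o(1)}$.

For (E3), the conditional normal law used in \eqref{e:cond} gives
\[
P(T_{ij}\ge u-1,\ A_j\le a+1)\le\bP(u-1)\bP(a-C)=N^{-1-x_0^2+o(1)}.
\]
Also $P(i\in\cA)=N^{-x_0^2+o(1)}$. For fixed $i$, these events involve disjoint variables as $j$ varies. The expected number of nodes of type (E3) is thus at most $N^{1-2x_0^2+o(1)}=KN^{-x_0^2+o(1)}$.
\end{proof}

\subsection{In-degrees}
The limit in the next lemma is the one that arises in Karlin's occupancy scheme \cite{Ka}. Here the choices of different nodes are dependent, so we give a direct proof.

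\begin{lemma}\label{l:deg}
We have $NP(m_1\ge1)\sim K$. In probability, $\#\{j:m_j\ge1\}/K\to1$ and $\#\{j:m_j=m\}/K\to\pi_m$ for each $m\ge1$.
\end{lemma}

\begin{proof}
Put $y_j=u(A_j-a)$, $\nu(dy)=x_0e^{-x_0y}dy$ and $\lambda(y)=c_ke^{\rho y/\tau}$. Fix $y_0$, let $J=\{1\}$ or $J=\{1,2\}$, and condition on the event that $|y_j|\le y_0$ for $j\in J$. Its probability is asymptotic to $\{\bP(a)\nu[-y_0,y_0]\}^{|J|}$, so negligible events remain negligible. The $y_j$ are asymptotically independent, with law $\nu$ normalized on $[-y_0,y_0]$. We claim that, in the limit and given the $y_j$, the $m_j$ are independent Poisson variables with means $\lambda(y_j)$.

Take $r$ distinct nodes $i\notin J$ and assign to each a target $j(i)\in J$. Let $V$ consist of these nodes and $J$, and put $t_i=t_{ij(i)}$. Given the $y_j$, the $t_i$ are independent. Since $u-\rho a=\tau u$, for $t=N\bP(u-v)$ we have
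\[
NP(t_i\le t)=N\bP\Big(u-\frac v\tau-\frac{\rho y_{j(i)}}{\tau u}\Big).
\]
For fixed $t$ this converges to $e^{\rho y_{j(i)}/\tau}t^{1/\tau}$. For $v\le1$ it is at most $C(1+t)^C$, by \eqref{e:poly}. By \eqref{e:edge}, all the edges $i\to j(i)$ are present with conditional probability at most $C\exp(-\max_it_i/2)$. Together with \eqref{e:floor}, this shows that the contribution of $\max_it_i>t_0$ to $N^rP(i\to j(i)\text{ for all }i)$ tends to zero as $t_0\to\infty$, uniformly in large $N$.

Now suppose that $\max_it_i\le t_0$. For $l\in V\setminus\{i,j(i)\}$ we have $T_{il}\le\rho a+O_P(1)$, which is below $u-1$ with conditional probability tending to one. Such nodes neither displace $j(i)$ nor receive an edge from $i$. Given regular data of $V$, a node $l\notin V$ satisfies $T_{il}>T_{ij(i)}$ with probability $(t_i+o(1))/N$. It does so for two different nodes $i,i'$ with probability at most
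\[
P(T_{il}+T_{i'l}\ge2u-2)=N^{-2/(1+\rho^2)+o(1)}=o(1/N).
\]
The numbers of such $l$, for the $r$ nodes $i$, are therefore asymptotically independent Poisson variables with means $t_i$. Since
\[
\int_0^\infty P\{\mathrm{Poisson}(t)<k\}\,d(t^{1/\tau})=c_k,
\]
$N^r$ times the probability that each $i$ points to $j(i)$, and to no other node of $J$, converges to $\prod_i\lambda(y_{j(i)})$ averaged over the limit law of the $y_j$. The same holds with a bounded continuous function of the $y_j$ inserted.

These are the joint factorial moments of the numbers of nodes outside $J$ that point to $j$ and to no other node of $J$. The limit is mixed Poisson with bounded means, so it is determined by its moments. These numbers equal the $m_j$ with probability tending to one. Indeed, by \eqref{e:floor}, an edge inside $J$ has probability $o(1)$, and some node points to both nodes of $J$ with probability at most $N\bP(u-C)^2+o(1)=o(1)$. This proves the claim.

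The two cases of $J$ give the first two moments of $\#\{j:|y_j|\le y_0,\ m_j=m\}$. By Chebyshev's inequality, this count divided by $N\bP(a)$ converges, in probability and in mean, to
\[
\int_{-y_0}^{y_0}e^{-\lambda(y)}\frac{\lambda(y)^m}{m!}\,\nu(dy).
\]
The same argument applies to the event $m_j\ge1$. Lemma \ref{l:rare} allows us to let $y_0\to\infty$. Finally, $\nu(dy)=c_k^\alpha\alpha\lambda^{-\alpha-1}d\lambda$, so the integral over $\mathbb R$ is $c_k^\alpha\Gamma(1-\alpha)\pi_m$, and $\sum_m\pi_m=1$.
\end{proof}

\subsection{Stars}
Call a node \emph{big} if its degree exceeds $L$. For fixed $m\ge1$, an \emph{$m$-star} consists of a center of degree $k+m$ and $m$ leaves adjacent to it, such that every other edge at these $m+1$ nodes ends at a big node. For any fixed $m_0$ and large $N$, the stars with $m\le m_0$ are disjoint.

\begin{lemma}\label{l:star}
The set $H\cup\cE$ meets every edge of $G$. Moreover,
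\[
|H|=(1+o_P(1))K,\qquad\sum_{i\in H}A_i=(1+o_P(1))aK .
\]
There are $(\pi_m+o_P(1))K$ $m$-stars and $o_P(K)$ big nodes.
\end{lemma}

\begin{proof}
Outside $\cE$, membership in $H$ is equivalent to $m_i\ge1$, and it implies $i\in\cA$. This gives the first assertion. With Lemmas \ref{l:rare} and \ref{l:deg} and regularity of the data, it also gives the display.

Discard a node if it is exceptional, if it is an out-neighbor of an exceptional node, or if it is joined, directly or through a leaf, to an exceptional node that is not big. At most $(1+k)(1+L)|\cE|=o_P(K)$ nodes are discarded. Let $j$ be a remaining node with $m_j=m$. Then $j\in\cA$ and $d_j=k+m$.

An in-neighbor $i$ of $j$ is not exceptional. By (E3) it lies outside $\cA$ and has no other out-neighbor in $\cA$. By (E1), $m_i=0$, so $i$ is a leaf. By (E3), $j$ has no out-neighbor in $\cA$ either. Thus the out-neighbors of $j$, and those of $i$ other than $j$, are exceptional by (E1). They are big because $j$ was not discarded. So $j$ is the center of an $m$-star.

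Conversely, a center of an $m$-star has $m_j=m$ or is exceptional. The count of $m$-stars now follows from Lemma \ref{l:deg}. The count of big nodes follows from $\sum_m\pi_m=1$.
\end{proof}

\section{Proof of Theorem \ref{t:lan}}\label{a:lan}

\subsection{Information about one node}
In this subsection $\delta=0$. Let $\mathcal D_{-i}$ be the data of all nodes other than $i$. Let $\Lambda$ be the $\sigma$-field generated by $\mathcal D_{-1}$ and the ordered list of the $k$ nearest neighbors of node $1$.

\begin{lemma}\label{l:list}
There is an event $\Omega\in\Lambda$ with $P(\Omega^c)\le2/N$ on which
\[
E[A_1\mid\Lambda]^2\le CN^{2\alpha-1},\qquad E[e^{A_1}\mid\Lambda]\le C .
\]
\end{lemma}

\begin{proof}
In Model II, $A_1$ is independent of $\Lambda$. Consider Model I, and let $\gamma$ be the standard Gaussian measure. Given $\mathcal D_{-1}$, the list equals $(j_1,\dots,j_k)$ exactly when $X_1$ lies in a polyhedron
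\[
\cC=\{x:\langle x,y-z\rangle\ge(|y|^2-|z|^2)/2\text{ for all }(y,z)\in\mathcal P\}.
\]
Here $\mathcal P$ consists of the pairs $(X_{j_r},X_{j_{r+1}})$ for $r<k$ and the pairs $(X_{j_k},X_l)$ for $l\ne1$ outside the list. Let $\Omega$ be the event that $\mathcal D_{-1}$ is regular and $\gamma(\cC)\ge N^{-k-1}$. There are at most $N^k$ lists, so $P(\Omega^c)\le2/N$.

On $\Omega$, put
\[
v=\frac{2L}{\sqrt d}\sum_{r=1}^k(k+1-r)X_{j_r}.
\]
Then $|v|\le CL$, and for every $(y,z)\in\mathcal P$,
\[
\langle v,y-z\rangle=(2+o(1))L\sqrt d\ \ge\ L\sqrt{2d}\ \ge\ \big||y|^2-|z|^2\big|/2 .
\]
Consequently $\cC+|t-1|v\subset t\cC\subset\cC-|t-1|v$ for all $t>0$. By the Neyman--Pearson lemma, translating a set by a vector $b$ changes $\Phi^{-1}$ of its Gaussian measure by at most $|b|$. Since $\Phi^{-1}(\gamma(\cC))\ge-C\sqrt L$, it follows that
\begin{equation}\label{e:dil}
\Big|\log\frac{\gamma(t\cC)}{\gamma(\cC)}\Big|\le CL^{3/2}|t-1|\qquad(|t-1|\le d^{-1/2}).
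\end{equation}
On the other hand, a change of variables gives
\[
\frac{\gamma(t\cC)}{\gamma(\cC)}=E\big[t^de^{-(t^2-1)|X_1|^2/2}\,\big|\,\Lambda\big].
\]
The derivative at $t=1$ is $\sqrt{2d}\,E[A_1\mid\Lambda]$. Thus $E[A_1\mid\Lambda]^2\le CL^3/d\le CN^{2\alpha-1}$, by \eqref{e:dil} and \eqref{e:dim}. At $t^2=1+\sqrt{2/d}$ the integrand is $e^{A_1-1/2+o(1)}$, with a nonrandom $o(1)$, and \eqref{e:dil} gives the second bound.
\end{proof}

\begin{lemma}\label{l:info}
$E\big\{E[A_1\mid\cG,\mathcal D_{-1}]^2\big\}\le(1+o(1))I_N/N$.
\end{lemma}

\begin{proof}
Let $F=\{m_1\ge1\}\cup\{1\in\cE\}$. On $F^c$, node $1$ appears in no other node's list, so those lists are determined by $\mathcal D_{-1}$. Also, node $1$ has degree $k$ in the $k$-MST. It therefore has exactly one edge in each of the $k$ forests, and deleting it leaves the successive minimum spanning forests of the other nodes. Thus on $F^c$, $\cG$ agrees with a $\Lambda$-measurable variable.

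On $F$, either $1\in\cE$, or $m_1\ge1$ and $1\in\cA$. Lemmas \ref{l:rare} and \ref{l:deg} give
\begin{equation}\label{e:F}
E[A_1^2;F]\le(a+1)^2P(m_1\ge1)+L^2P(1\in\cE)+O(N^{-1})=(1+o(1))I_N/N .
\end{equation}
Let $\Omega'=\Omega\cap\{P(1\in\cE\mid\Lambda)\le1/L\}$. Markov's inequality gives $P(\Omega'^c)\le2/N+LP(1\in\cE)$, so $E[A_1^2;\Omega'^c]=o(I_N/N)$. On $\Omega'$, Lemma \ref{l:list} gives
\[
f:=P(F\mid\Lambda)\le P(A_1\ge a-1\mid\Lambda)+1/L\le Ce^{-a}+1/L=:\epsilon'\to0 .
\]

Enlarge the observation by revealing $\Lambda$, the indicator of $F$, and, on $F\cup\Omega'^c$, all the data. This can only increase the second moment of the conditional mean of $A_1$. On $F^c\cap\Omega'$, the new conditional mean is
\[
\{E[A_1\mid\Lambda]-E[A_1\mathbf 1_F\mid\Lambda]\}/(1-f).
\]
By the Cauchy--Schwarz inequality, $E[A_1\mathbf 1_F\mid\Lambda]^2\le fE[A_1^2\mathbf 1_F\mid\Lambda]$. The second moment is therefore at most
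\[
E[A_1^2;F\cup\Omega'^c]+\frac2{1-\epsilon'}\big\{CN^{2\alpha-1}+\epsilon'E[A_1^2;F]\big\}.
\]
By \eqref{e:IN}, $N^{2\alpha-1}=o(I_N/N)$, and \eqref{e:F} completes the proof.
\end{proof}

\subsection{The likelihood ratio}
Since $\delta^2=O(1/I_N)$ and $\alpha>1/4$, we have $N\delta^4\to0$.

\smallskip\noindent\emph{Step 1: linearization.}
The graphs are invariant under common translations and dilations. In Model I we may thus take the two distributions to be $\mathcal N(0,e^{-2q\eta}I_d)$ and $\mathcal N(0,e^{2p\eta}I_d)$. In both models, the alternative then multiplies the null density by one factor for each node, of the form
\[
\exp\{c_i\delta A_i+O(\delta^2(1+|A_i|))\},\qquad c_i=g_i-p .
\]
Let $\tilde A_i$ be $A_i\mathbf 1\{|A_i|\le L\}$ minus its null mean, and replace this factor by $1+c_i\delta\tilde A_i$. The squared Hellinger distance incurred at one node is $O(\delta^4)$ plus a negligible term. The joint law therefore changes by $o(1)$ in total variation.

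\smallskip\noindent\emph{Step 2: independent labels.}
Let $Q$ be the linearized model with i.i.d.\ Bernoulli$(p)$ labels $g_i'$, and let $Q_0$ be the same model with $\delta=0$. Under $Q$, the pooled data have exactly the null law. Given the data, the labels are independent with
\begin{equation}\label{e:post}
Q(g_i'=1\mid\text{data})=p+pq\delta\tilde A_i .
\end{equation}
The Kullback--Leibler divergence between the laws of $(\cG,g')$ under $Q$ and $Q_0$ is therefore the mutual information $I(g';\cG)$. The labels are independent, and $g'_{<i}$ is generated from $\mathcal D_{-i}$ with independent randomness. The chain rule and the data processing inequality give
\[
I(g';\cG)=\sum_iI(g_i';\cG,g'_{<i})\le\sum_iI(g_i';\cG,\mathcal D_{-i})=N\,I(g_1';\cG,\mathcal D_{-1}).
\]
The divergence of Bernoulli$(p+x)$ from Bernoulli$(p)$ is $(1+o(1))x^2/(2pq)$ as $x\to0$, and $\delta L\to0$. Also $\tilde A_1-A_1$ is negligible in mean square. By \eqref{e:post} and Lemma \ref{l:info},
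\begin{equation}\label{e:KL}
I(g';\cG)\le(1+o(1))\,pq\delta^2I_N/2+o(1)=h^2/2+o(1).
\end{equation}

Given the data, $Z_H(g')$ is a sum of independent terms, each at most $C|H|^{-1/2}$ in absolute value. Under $Q$ its conditional variance tends to one. By Lemma \ref{l:star}, its conditional mean is
\[
\delta\sqrt{pq/|H|}\,\sum_{i\in H}\tilde A_i=(1+o_P(1))\,\delta\sqrt{pq}\,a\sqrt K\to h .
\]
So $Z_H(g')$ converges to $\mathcal N(h,1)$ under $Q$, and likewise to $\mathcal N(0,1)$ under $Q_0$.

\smallskip\noindent\emph{Step 3: fixed sample sizes.}
Obtain $g$ from $g'$ by flipping uniformly chosen labels in the over-represented class until exactly $n_1$ ones remain. This flips $O_P(\sqrt N)$ labels, and $g$ is uniform over the vectors with $n_1$ ones. Under $Q_0$, the pair $(\cG,g)$ has law $P_0$. Let $P'$ be its law under $Q$.

Given $(g,g')$, only the flipped nodes have the wrong distribution for their labels. They contribute a squared Hellinger distance $O_P(\sqrt N\delta^2)=o_P(1)$. With Step 1, this shows that $P'$ and $P_\delta$ differ by $o(1)$ in total variation. By data processing and \eqref{e:KL},
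\[
\KL(P'\|P_0)\le h^2/2+o(1).
\]
Only $O_P(K/\sqrt N)=o_P(\sqrt K)$ of the flipped nodes lie in $H$. Hence $Z_H$ has the asserted limits under $P_0$, $P'$ and $P_\delta$.

\smallskip\noindent\emph{Step 4: equality in the information bound.}
For $R>0$, let $f_R(z)=h\max\{-R,\min(z,R)\}$ and $C_R=E_{P_0}e^{f_R(Z_H)}$. Define $P^R$ by $dP^R/dP_0=e^{f_R(Z_H)}/C_R$. Then
\[
\KL(P'\|P^R)=\KL(P'\|P_0)-E_{P'}f_R(Z_H)+\log C_R .
\]
With $\xi$ standard normal, the limit superior as $N\to\infty$ is at most
\[
h^2/2-Ef_R(\xi+h)+\log Ee^{f_R(\xi)}.
\]
As $R\to\infty$, this tends to $h^2/2-h^2+h^2/2=0$. Pinsker's inequality and Step 3 now give
\[
\lim_{R\to\infty}\limsup_{N\to\infty}E_{P_0}\Big|\frac{dP_\delta}{dP_0}-\frac{e^{f_R(Z_H)}}{C_R}\Big|=0 .
\]
Since $Z_H$ is tight and $\lim_R\lim_NC_R=e^{h^2/2}$, the expansion of the likelihood ratio follows. The measures $P_\delta$ and $P_0$ are then mutually contiguous by Le Cam's first lemma \cite[Ch.~6]{vdV}, and the power bound follows from the Neyman--Pearson lemma. \qed

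\section{Proof of Theorem \ref{t:wts}}\label{a:wts}

We work under $P_0$ unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Part (a)}
By \eqref{e:load}, given $\cG$, both $\Zd$ and $Z_H$ are linear permutation statistics. Their correlation is $r_N(w)$, and both satisfy Noether's condition. As $p$ stays away from $0$ and $1$, this condition implies asymptotic normality \cite{Ha}. By the Cram\'er--Wold device, the pair is asymptotically normal with correlation $r$. Theorem \ref{t:lan} and Le Cam's third lemma \cite[Ch.~6]{vdV} give the claim.

\subsection{Part (b)}
Let $w\ge0$. Since $H\cup\cE$ meets every edge,
\[
N\bar s\le2\sum_{i\in H\cup\cE}s_i\le2|H\cup\cE|^{1/2}\|s\| .
\]
As $|H\cup\cE|=O_P(K)$ and $K=o(N)$, centering has no asymptotic effect. Uniformly in $w$,
\begin{equation}\label{e:r}
r_N(w)=\frac{\sum_{j\in H}s_j}{\sqrt K\,\|s\|}+o_P(1).
\end{equation}

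Fix $m_0$ and put $\epsilon_0=\sum_{m>m_0}\pi_m$. Let $H_0$ be the set of centers of $m$-stars with $m\le m_0$. For $j\in H_0$, let $m(j)$ be its number of leaves and $\ell_j$ the total weight of the edges to them. The weights are nonnegative, so $s_j\ge\ell_j$, and the squared loads of these leaves sum to at least $\ell_j^2/m(j)$. The stars are disjoint, so
\[
\|s\|^2\ge\sum_{j\in H_0}\Big(1+\frac1{m(j)}\Big)\ell_j^2,\qquad\text{whence}\qquad
\sum_{j\in H_0}\ell_j\le\|s\|\Big(\sum_{j\in H_0}\frac{m(j)}{m(j)+1}\Big)^{1/2}.
\]
The other edges at $H_0$ end at big nodes. Their total weight is at most the total load of the $o_P(K)$ big nodes, which is $o_P(\sqrt K)\|s\|$. The nodes of $H\setminus H_0$ have total load at most $\{(\epsilon_0+o_P(1))K\}^{1/2}\|s\|$. Lemma \ref{l:star} and \eqref{e:r} give, uniformly in $w$,
\[
-o_P(1)\le r_N(w)\le\Big(E\frac M{M+1}\Big)^{1/2}+\sqrt{\epsilon_0}+o_P(1).
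\]
Let $m_0\to\infty$. Since
\[
E\frac1{M+1}=\int_0^1\{1-(1-z)^\alpha\}\,dz=\frac\alpha{1+\alpha},
\]
we have $E[M/(M+1)]=1/(1+\alpha)$. This proves the upper bound, and part (c) shows that $W^*$ attains it.

For equal weights, $s_j=d_j$ and $\|s\|\ge k\sqrt N$. The nodes of $H_0$ then contribute $O_P(\sqrt{K/N})$ to \eqref{e:r}, and the rest of $H$ contributes at most $\sqrt{\epsilon_0}+o_P(1)$. Hence $r_N(w)\to0$.

\subsection{Part (c)}
At any node, the weights and their squares have sums bounded by a constant. Write $w=w'+w''$, where $w'$ is the restriction of $w$ to the edges from the centers in $H_0$ to their leaves. Let $s'$ and $s''$ be the corresponding loads. Every edge with $w''_{ij}\neq0$ has an endpoint in $(H\cup\cE)\setminus H_0$, so
\[
\sum(w_{ij}'')^2\le C(\epsilon_0+o_P(1))K .
\]
The same bound holds for $\|s''\|^2$. Indeed, $s''$ is bounded on $H\setminus H_0$ and is $O(1/L)$ on $H_0$, while $(s_i'')^2\le k\sum_j(w''_{ij})^2$ at a leaf $i$.

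On an $m$-star, $s'$ equals $m\omega(m)$ at the center and $\omega(m)$ at each of the $m$ leaves. Applying Lemma \ref{l:star} and letting $m_0\to\infty$, we obtain, in probability,
\[
\frac1K\sum_{j\in H}s_j\to E[M\omega(M)],\qquad
\frac{\|s\|^2}K\to E[M(M+1)\omega(M)^2],\qquad
\frac1K\sum w_{ij}^2\to E[M\omega(M)^2].
\]
The loads are bounded, so Noether's condition holds, and \eqref{e:r} gives the formula for $e(W)$. By the Cauchy--Schwarz inequality, $e(W)\le E[M/(M+1)]$, with equality exactly when $(m+1)\omega(m)$ is constant.

It remains to find the joint limit. Up to an additive constant,
\[
(1-p')R_1^w+p'R_2^w=\sum w_{ij}(g_i-p')(g_j-p').
\]
By \cite[Lemma 1]{BC} and the formulas following it, its permutation variance is
\[
D_N\Big\{\sum w_{ij}^2-\frac{\|s\|^2}{N-2}+\frac{2(\sum w_{ij})^2}{(N-1)(N-2)}\Big\},\qquad
D_N=\frac{n_1n_2(n_1-1)(n_2-1)}{N(N-1)(N-2)(N-3)}.
\]
For any weights this is at most $D_N\sum w_{ij}^2$, because $\|s\|^2\ge4(\sum w_{ij})^2/N$. For the present weights it is $(1+o_P(1))p^2q^2\sum w_{ij}^2$, because $\|s\|^2$ and $\sum w_{ij}$ are $O_P(K)$. Hence, up to errors of conditional mean square at most $C\epsilon_0+o_P(1)$, the statistics $Z_w^R$, $\Zd$ and $Z_H$ are multiples, by factors of order $K^{-1/2}$, of
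\[
\sum w'_{ij}(g_i-p)(g_j-p),\qquad\sum_is_i'(g_i-p),\qquad\sum_{j\in H_0}(g_j-p).
\]

These sums involve $O_P(K)=o_P(N)$ labels. The joint law of $n$ labels is within $4n/N$ in total variation of that of i.i.d.\ Bernoulli$(p)$ variables \cite{DF}. With i.i.d.\ labels, the stars contribute independent, bounded, centered vectors, and the first sum is uncorrelated with the other two. Apply the Lindeberg theorem and let $m_0\to\infty$. The triple $(Z_w^R,\Zd,Z_H)$ is then asymptotically normal, $Z_w^R$ is independent of the other two in the limit, and these two have correlation $\sqrt{e(W)}$. Le Cam's third lemma gives the limit under $P_\delta$. \qed

\section{Proof of Corollary \ref{c:BC}}\label{a:cor}
Here $\omega(m)=1/(m+k)$, which is proportional to $1/(m+1)$ exactly when $k=1$. For $x>0$,
\[
E\frac1{M+x}=\int_0^1z^{x-1}\{1-(1-z)^\alpha\}\,dz=\frac1x-\frac{\Gamma(x)\Gamma(1+\alpha)}{\Gamma(x+1+\alpha)}.
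\]
Put $b_k=\prod_{j=1}^kj/(j+\alpha)$ and $\Delta_k=\psi(k+1+\alpha)-\psi(k)$. Evaluating the last identity and its derivative at $x=k$ gives
\[
E\frac M{M+k}=b_k,\qquad E\frac1{M+k}=\frac{1-b_k}k,\qquad E\frac1{(M+k)^2}=\frac1{k^2}-\frac{b_k\Delta_k}k .
\]
Since $M(M+1)=(M+k)^2-(2k-1)(M+k)+k(k-1)$,
\[
E\frac{M(M+1)}{(M+k)^2}=b_k\Big\{2-\frac1k-(k-1)\Delta_k\Big\}.
\]
Theorem \ref{t:wts}(c) gives the formula for $e_k$. As $k\to\infty$, $b_k\to0$ and the expression in braces tends to $1-\alpha>0$, so $e_k\to0$. \qed

\end{document}
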